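# Exact scaling laws for hierarchically compositional data with power-law production rules at every level

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural scaling laws have been attributed either to Zipf-distributed features or to the hierarchical structure of data. Cagnetta, Kang and Wyart combined the two in the Random Hierarchy Model. They argued that one Zipfian level leaves the next-token exponent unchanged, and conjectured the same when every level is Zipfian. We determine the exponents of this model rigorously. Under their learning assumption, the first claim holds and the conjecture fails. The information carried by distant context is governed by the order-1/2 Rényi entropy of the rules, until a freezing transition separates typical grammars from the average. The depth that can be learnt from correlations is governed by the order-2 Rényi entropy. We prove matching upper and lower bounds on the resulting learning curves. In particular, take branching factor $s$, independent rules at each node, and rule probabilities proportional to $k^{-(1+a)}$ with $a>0$. The optimal autoregressive exponent of a correlation learner then converges, for large vocabularies, to $\log s/\log[\zeta(1+a)^2/\zeta(2+2a)]$.

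## 1. Introduction

The test loss of a language model falls as a power of the number $P$ of training data [1]. Which property of language fixes the exponent?

One answer is Zipf's law. If features of frequency $k^{-(1+a)}$ are memorised one by one, the error decays as $P^{-a/(1+a)}$ [2, 3]. Another is hierarchy. In the Random Hierarchy Model (RHM) [4], more data reveal weaker correlations, and with them deeper levels of a hidden tree [5]. This idea leads to the exponent $\gamma/(2\beta)$, where $\gamma$ describes the decay of conditional entropy with context length and $\beta$ the decay of token correlations. The formula agrees with experiments on real text [6].

Cagnetta, Kang and Wyart [7] confronted the two answers by making the rules of one RHM level Zipfian. Their heuristic calculation and experiments indicate that the next-token exponent does not depend on $a$. In their first footnote they conjecture that this persists with Zipfian rules at all levels. That case is the decisive one, since a single level can only contribute a prefactor to a quantity that decays geometrically with depth. We solve it here.

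### 1.1 Our contributions

- We compute (Section 4.1) the entropy exponent $\gamma$, averaged over grammars, for arbitrary rule probabilities and every finite vocabulary size.
- We compute (Section 4.2) the exponent of a typical grammar with a large vocabulary. It departs from the average at $a=1$. If there are too few rules, a typical grammar has finite memory and no power law at all, even when the rules are uniform.
- We prove (Section 5) matching upper and lower bounds on the learning curves of learners that rely on correlations, for last-token and autoregressive prediction. These include the $\gamma/(2\beta)$ law for horizon-limited learners. For large vocabularies its exponent equals that of the uniform RHM if and only if $a\le-1/2$.

### 1.2 Additional related works

For uniform rules, signal-to-noise arguments predict that level $\ell$ is learnt from about $m^{2\ell}$ samples by transformers and $m^{\ell}$ by convolutional networks, where $m$ is the number of rules per symbol [5, 8]. The rigorous learning results closest to ours are upper bounds on sample complexity, for classification by layerwise training [9] and for clustering with latent targets [10]. We know of no earlier two-sided bound on a next-token learning curve of the RHM. Context-length laws have been proved for broadcast processes [11]. Grammars with heterogeneous rules have been studied numerically in [12, 13]. The freezing in [13] is a condensation of the rule probabilities themselves, unlike the transition found here.

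Several of our tools are borrowed. Clustering tuples by their correlations goes back to [14, 4], and queries with bounded error to [15]. Pairs of hidden paths control the synchronisation of finite-state sources [16]. Bhattacharyya sums and their fractional moments come from coding theory [17, 18] and directed polymers [19]. Lemma B.1 adapts the analysis of hashing sketches [20].

## 2. Notation and setup

**Hierarchical generative model.** Fix $s,v\ge2$, put $N=v^{s-1}$, and let $2\le m<N$. Data live on the complete $s$-ary tree of depth $L$, whose $d=s^L$ leaves form level $0$. Each node $u$ carries a symbol $Y_u\in[v]$. The symbols at the leaves are the tokens $X_1,\dots,X_d$.

1. Every internal node has a *table*, an injection $R_u:[v]\times[m]\to[v]^s$. The pair $(y,k)$ is the *rule* of rank $k$ of the symbol $y$. Elements of $[v]^s$ are *cells*. A cell is *used* if it lies in the image of the table, and its first $s-1$ entries are its *prefix*.
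2. Tables are uniformly random. The *tied* model, that of [4, 7], has one independent table per level. The *untied* model has one per node. Statements apply to both unless we say otherwise.
3. The root symbol is uniform. A level-$j$ node with symbol $y$ independently draws a rank $k$ with probability $f^{(j)}_k>0$ and gives its children the symbols $R_u(y,k)$.

By injectivity, the tokens below a node determine its symbol. We write $p$ for the law of the tokens given the tables, and $\langle\cdot\rangle$ for the average over tables. Two Rényi entropies of the rules will appear:
$$H_{1/2}=2\log\sum_k\sqrt{f_k},\qquad H_2=-\log\kappa,\quad\text{where }\kappa=\sum_kf_k^2 .$$

**Learning setup.** The excess cross-entropies of a predictor $\hat p$, on the last token and averaged over all positions, are
$$\mathcal E_{\rm last}(\hat p)=\mathbb E\log\frac{p(X_d\mid X_{<d})}{\hat p(X_d\mid X_{<d})},\qquad \mathcal E_{\rm AR}(\hat p)=\frac1d\,\mathrm{KL}(p\,\|\,\hat p).$$
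The *level-$\ell$ window* consists of the $s^\ell-1$ tokens preceding $X_d$. Let $\mathcal L_\ell$ be the entropy of $X_d$ given this window. Then $\Delta_\ell=\mathcal L_\ell-\mathcal L_L$ is the least excess loss of a predictor that reads only the window.

The *truncated grammar* $p^{[\ell]}$ draws the level-$\ell$ symbols independently and uniformly, then expands them with the true tables.

**Large-vocabulary limit.** In Theorems 2–5 we fix $s$, $a\ge-1$ and $\mu\in(0,1)$. All levels have $f_k\propto k^{-(1+a)}$, so $a=-1$ is the uniform RHM. We let $v\to\infty$ with
$$m=\lfloor N^\mu\rfloor,\qquad L/\log v\to\infty,\qquad L=v^{o(1)}.$$
"With high probability" (w.h.p.) means with probability tending to one in this limit.

## 3. Theoretical background

### 3.1 The prediction horizon

The theory of [5, 6, 7] assumes that a model exploits context only as far as its correlations with the target exceed the sampling noise. Let $c_\ell$ be the largest operator norm of the covariance matrix between the one-hot encodings of $X_t$ and $X_d$, over leaves $t$ whose lowest common ancestor with the last leaf is at level $\ell$. The *horizon* is
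$$\ell^*(P)=\max\{\ell:\ c_\ell\ge P^{-1/2}\}.$$
A predictor is *horizon-limited* if it reads only the level-$\ell^*(P)$ window.

The exponent $\gamma/(2\beta)$ follows from three further hypotheses [6]: $\Delta_\ell\approx s^{-\gamma\ell}$, $c_\ell\approx s^{-\beta\ell}$, and fast learning inside the horizon. We will prove all three.

### 3.2 Learning from correlations

Assumption 3.1 of [7] says that a rule is acquired once it has a detectable effect on correlations. The following definition lets the learner build arbitrary features of a constituent, but requires the target to be a visible token.

**Definition.** A *query* consists of a node $u$, a $[0,1]$-valued function $\phi$ of the tokens below $u$, a leaf $t$ not below $u$, and $\nu\in[v]$. An answer is *admissible* if it is within $\tau=P^{-1/2}\log P$ of $\mathrm{Cov}_p(\phi,\mathbf 1\{X_t=\nu\})$. A *correlation learner* knows $s,L,v,f,P$, makes any number of adaptive queries, and outputs a predictor. It may be randomised.

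## 4. Decay of the conditional entropy

### 4.1 Average over grammars

Two distinct rules of a table share a prefix with probability $q=(v-1)/(v^s-1)$. Put
$$\rho_j=q\,e^{H_{1/2}(f^{(j)})}.$$

**Theorem 1.** *Let the rule probabilities be arbitrary and at least $f_{\min}>0$. There is $c=c(s,v,m,f_{\min})>0$ such that, for all $1\le\ell<L$,*
$$\frac{c}{\sqrt\ell}\prod_{j=1}^{\ell}\rho_j\ \le\ \langle\Delta_\ell\rangle\ \le\ v\prod_{j=1}^{\ell}\rho_j .$$

Context outside the window helps only if two derivations explain the window and disagree on the last token. Such a pair contributes about the smaller of its two probabilities. Pairs of comparable probability dominate, which produces the square roots. The proof is in Appendix A.

With the same distribution at every level, the averaged exponent is exactly
$$\gamma=\frac{\log(1/q)-H_{1/2}}{\log s}.\tag{1}$$
Every nonuniform distribution therefore gives a strictly larger exponent than the uniform one. At the parameters $s=2$, $v=32$, $m=8$ of [7], Eq. (1) gives $2.04$ for uniform rules, $2.77$ for $a=1$ and $3.41$ for $a=2$.

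### 4.2 Typical grammars

A learner faces a single grammar, and the average may be dominated by rare ones. Define
$$\Gamma=\log N\times\begin{cases}1-\mu,&-1\le a\le0,\\ 1-\mu+a\mu,&0\le a\le1,\\ (1+a)/2,&a\ge1.\end{cases}\tag{2}$$

**Theorem 2.**

*(i) If $\mu<1/2$, then w.h.p. $\Delta_\ell=0$ for all $\ell\ge3/(1-2\mu)$.*

*(ii) If $\mu>1/2$, then for every $\epsilon>0$ there is a constant $\ell_0$ such that w.h.p., for all $\ell_0\le\ell<L$,*
$$e^{-(1+\epsilon)\Gamma\ell}\le\Delta_\ell\le\mathcal E_{\rm last}(p^{[\ell]})\le e^{-(1-\epsilon)\Gamma\ell}.$$

To see where (2) comes from, follow pairs of derivations that use ranks of order $K$. At each level their number is multiplied by about $K^2/N$ and their probability by $f_K$. The average selects the $K$ that maximises $K^2f_K/N$. This is $K\approx m$ for $a<1$ and $K\approx1$ for $a>1$.

In a single grammar, however, such pairs die out unless $K^2\gtrsim N$. For $a>1$ the dominant rank thus freezes at $\sqrt N$. The typical decay rate is then $\frac{1+a}2\log N$, whereas Theorem 1 gives the averaged rate $(1+o(1))\log N$. For $m\ll\sqrt N$ all pairs die out.

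## 5. Next-token prediction

Throughout this section $\mu>1/2$. We set
$$\ell_P=\frac{\log P}{H_2}$$
and let $P$ grow so that $\ell_P/L$ converges to a number in $(0,1)$. This is the range in which the hierarchy is partly learnt. The constant $\epsilon>0$ is arbitrarily small. Proofs are in Appendices B–E.

### 5.1 The depth resolved by correlations

**Theorem 3.** *Let $\ell_-=\lfloor(1-\epsilon)\ell_P\rfloor$ and $\ell_+=\lceil(1+\epsilon)\ell_P\rceil$.*

*(i) For any $\ell\le\ell_-$, a correlation learner running in time polynomial in $v$ and $d$ w.h.p. outputs exactly $p^{[\ell]}$, whatever admissible answers it receives. It also succeeds w.h.p. when given the empirical covariances of $P$ independent sequences.*

*(ii) W.h.p., the covariances computed under $p^{[\ell_+]}$ are admissible answers to all queries simultaneously. These answers are independent of the tables above level $\ell_+$.*

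Each level multiplies a correlation by about $\sqrt\kappa$. For one level and on average, this factor was found in [7]. The difficulty is to prove it from above and below along all of the exponentially many branches of a single grammar. For $a>0$ a few rules carry most of the probability, so there is no averaging over many rules of comparable weight.

### 5.2 Optimal learning curves of correlation learners

**Theorem 4.** *Define*
$$\alpha_{\rm AR}=\frac{\log s}{H_2},\qquad \alpha_{\rm last}=\frac{\Gamma}{H_2}.$$
*For either loss $\mathcal E$, with the corresponding exponent $\alpha$, the learner of Theorem 3 w.h.p. achieves $\mathcal E\le P^{-(1-\epsilon)\alpha}$. In the untied model, there are admissible answers under which every correlation learner w.h.p. has $\mathcal E\ge P^{-(1+\epsilon)\alpha}$.*

For $a>0$ this gives
$$\alpha_{\rm AR}\longrightarrow\frac{\log s}{h_a},\qquad h_a=\log\frac{\zeta(1+a)^2}{\zeta(2+2a)}.\tag{3}$$
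The numerator comes from the tree and the denominator from Zipf's law. For $s=2$ and $a=1$ the exponent is $\log2/\log(5/2)\approx0.76$. With uniform rules it is $\log s/\log m$, which tends to zero. In this model, a positive autoregressive exponent survives the large-vocabulary limit exactly when $a>0$.

The lower bound allows arbitrary predictors, and for that the tables must be untied. With tied tables, a long test sequence is itself a training set. Indeed, the uniform mixture of the at most $v^{svmL}$ tied grammars has $\mathcal E_{\rm AR}\le svmL\log v/d$ without any training. Theorem 3 and the next theorem hold in both models.

### 5.3 The horizon-limited scaling law

**Theorem 5.** *W.h.p. $c_\ell=e^{-H_2\ell+o(L)}$ uniformly in $1\le\ell\le L$, so $\ell^*(P)=(1/2+o(1))\ell_P$. Let*
$$\alpha_{\rm hor}=\frac{\Gamma}{2H_2}.$$
*W.h.p. every horizon-limited predictor has $\mathcal E_{\rm last}\ge P^{-(1+\epsilon)\alpha_{\rm hor}}$. A horizon-limited predictor with $\mathcal E_{\rm last}\le P^{-(1-\epsilon)\alpha_{\rm hor}}$ can w.h.p. be computed from $P$ samples in polynomial time.*

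This is the $\gamma/(2\beta)$ law, with $\gamma=\Gamma/\log s$ and $\beta=H_2/\log s$. Up to factors $1+o(1)$, it has the following regimes.

| Zipf exponent | $H_2$ | $\alpha_{\rm hor}$ |
|---|---|---|
| $-1\le a\le-1/2$ | $\log m$ | $(1-\mu)/(2\mu)$ |
| $-1/2\le a<0$ | $2\lvert a\rvert\log m$ | $(1-\mu)/(4\lvert a\rvert\mu)$ |
| $a=0$ | $2\log\log m$ | $(1-\mu)\log N/(4\log\log m)$ |
| $0<a\le1$ | $h_a$ | $(1-\mu+a\mu)\log N/(2h_a)$ |
| $a\ge1$ | $h_a$ | $(1+a)\log N/(4h_a)$ |

The first row is the exponent predicted in [5, 7]. Every other row contradicts its conjectured independence of the rule distribution. The relation $\alpha_{\rm last}=2\alpha_{\rm hor}$ extends the factor of two found in [8] for uniform rules.

**A single Zipfian level.** Theorems 2–5 remain true if a bounded number of levels have a different Zipf exponent. The proofs proceed one level at a time, and an exceptional level changes each estimate by a factor $v^{O(1)}$, which the error terms absorb. Taking $a=-1$ at all other levels proves the horizon-limited prediction of [7] for their model.

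## 6. Conclusions

When Zipf's law holds throughout a hierarchy, both ingredients enter the scaling exponent. The entropy $H_2$ determines how many levels correlations reveal. The value of each level is set by the branching factor for the autoregressive loss, and by $H_{1/2}$ or its frozen counterpart for the last token. Averages over grammars give the wrong entropy exponent for $a>1$. For $\mu<1/2$ they show a power law that a typical grammar does not have.

## Limitations

Theorems 1 and 2 concern the data and assume nothing about the learner. The lower bounds of Section 5 concern the two classes of Section 3, and we do not prove that transformers belong to either. Learners that predict their own latents fall outside the correlation class and can be faster [10].

Our learning curves describe $P$ larger than every power of $v$, so they do not resolve the memorisation transient $P^{-a/(1+a)}$. The tree and the rule probabilities are known to the learner. We do not treat classification or the boundary $\mu=1/2$.

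## References

[1] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

[2] M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.

[3] E. Michaud, Z. Liu, U. Girit, M. Tegmark. The quantization model of neural scaling. NeurIPS, 2023.

[4] F. Cagnetta, L. Petrini, U. Tomasini, A. Favero, M. Wyart. How deep neural networks learn compositional data: the Random Hierarchy Model. Phys. Rev. X 14, 031001, 2024.

[5] F. Cagnetta, M. Wyart. Towards a theory of how the structure of language is acquired by deep neural networks. NeurIPS, 2024.

[6] F. Cagnetta, A. Raventós, S. Ganguli, M. Wyart. Deriving neural scaling laws from the statistics of natural language. arXiv:2602.07488, 2026.

[7] F. Cagnetta, H. Kang, M. Wyart. Learning curves theory for hierarchically compositional data with power-law distributed features. ICML, 2025. arXiv:2505.07067.

[8] F. Cagnetta, A. Favero, A. Sclocchi, M. Wyart. Scaling laws and representation learning in simple hierarchical languages: transformers vs. convolutional architectures. arXiv:2505.07070, 2025.

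[9] Y. Ren, Y. Dandi, F. Krzakala, J. D. Lee. Provable learning of Random Hierarchy Models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.

[10] D. Korchinski, A. Favero, M. Wyart. Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734, 2026.

[11] J. Gaitonde, F. Koehler, E. Mossel, J. Shin, A. Sly. A hierarchical language model with predictable scaling laws and provable benefits of reasoning. arXiv:2605.13687, 2026.

[12] M. Kühn, B. Rosenow. Power-law correlations without apparent temperature-tuned criticality in fixed-tree hierarchical languages. arXiv:2610.24334, 2026.

[13] E. A. Hernandez Moreno, F. Cagnetta. Grammar sparsity sets how transformers learn random languages. arXiv:2611.29692, 2026.

[14] E. Malach, S. Shalev-Shwartz. A provably correct algorithm for deep learning that actually works. arXiv:1803.09522, 2018.

[15] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM 45, 1998.

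[16] N. Travers, J. Crutchfield. Exact synchronization for finite-state sources. arXiv:1008.4182, 2010.

[17] R. Gallager. A simple derivation of the coding theorem and some applications. IEEE Trans. Inf. Theory 11, 1965.

[18] N. Merhav. Error exponents of typical random trellis codes. arXiv:1903.01120, 2019.

[19] B. Derrida, H. Spohn. Polymers on disordered trees, spin glasses, and traveling waves. J. Stat. Phys. 51, 1988.

[20] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

## Appendix A. Conditional entropies

**Conventions for the large-vocabulary limit.** An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-v^c)$ for some constant $c>0$. Since $L=v^{o(1)}$, we may intersect $e^{O(L)}$ such events. Also $f_m\ge v^{-O(1)}$ and $v=e^{o(L)}$.

When the rules of a table are placed one at a time, each falls in a given set $S$ of free cells with probability between $|S|/v^s$ and $2|S|/v^s$. Counts of successes are then controlled by Chernoff's bound, which needs only a bound on each success probability given the past.

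### A.1 Confusions

Let $Z_j$ be the symbol of the level-$j$ ancestor of the last leaf, so $Z_0=X_d$. Let $W_j\in[v]^{s-1}$ be the symbols of the first $s-1$ children of that ancestor. Thus $(W_j,Z_{j-1})$ is the cell of a rule of $Z_j$.

Fix $\ell<L$, write $\mathbf W=(W_1,\dots,W_\ell)$, and let $\pi$ be the law of $Z_\ell$. The window determines $\mathbf W$ and, given $\mathbf W$, is independent of $Z_0,\dots,Z_\ell$. Hence $\mathcal L_\ell=H(Z_0\mid\mathbf W)$. Define
$$T(y,\mathbf w)=\mathbb P(\mathbf W=\mathbf w\mid Z_\ell=y),\qquad O_\ell(y,y')=\sum_{\mathbf w}\min\{T(y,\mathbf w),T(y',\mathbf w)\}.$$

A starting symbol $Z_\ell$ and ranks $\mathbf k\in[m]^\ell$, of probability $f_{\mathbf k}=\prod_jf^{(j)}_{k_j}$, determine $(\mathbf W,Z_0)$. Conversely, by injectivity, $(\mathbf W,Z_0)$ determines $(Z_\ell,\mathbf k)$.

For $y\ne y'$, call $(\mathbf k,\mathbf k')$ a *confusion* if $(y,\mathbf k)$ and $(y',\mathbf k')$ produce the same $\mathbf W$. Let $\mathcal C(y,y')$ be the set of confusions. At each level two distinct rules share a prefix with probability $q$, and their last symbols then differ. Consequently
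$$\big\langle\mathbf 1\{(\mathbf k,\mathbf k')\in\mathcal C(y,y')\}\big\rangle=q^\ell.\tag{4}$$

Let $y_*$ be the most probable value of $Z_{\ell+1}$, with ties broken by index. Let $(w,z)$ and $(w',z')$ be the cells of its first two rules, and let $\mathcal G_\ell$ be the event that $(w,z')$ is unused. This event forces $w\ne w'$ and $z\ne z'$. It depends only on tables above level $\ell$, and has probability
$$\frac{(N-1)(v-1)}{Nv-1}\cdot\frac{v(N-m)}{Nv-2}>0.\tag{5}$$

**Lemma A.1.**

*(a)* $\displaystyle\Delta_\ell\le\mathcal E_{\rm last}(p^{[\ell]})\le\sum_y\pi(y)\sum_{y'\ne y}\ \sum_{\mathcal C(y,y')}\sqrt{f_{\mathbf k}f_{\mathbf k'}}$.

*(b)* $\displaystyle O_\ell(y,y')\ge v^{-2}\sum_{\mathcal C(y,y')}\min(f_{\mathbf k},f_{\mathbf k'})$.

*(c) On $\mathcal G_\ell$,* $\ \Delta_\ell\ge(f_{\min}/v)^3\,O_\ell(z,z')$.

*Proof.* (a) The predictor $p^{[\ell]}$ reads only the window, which gives the first inequality. Under both $p$ and $p^{[\ell]}$, the conditional probability of $X_d$ is the posterior of $Z_\ell$ times the common factor $\mathbb P(X_d\mid Z_\ell,\mathbf W)$. The posterior is at most one under $p$, and is proportional to $T(\cdot,\mathbf W)$ under $p^{[\ell]}$. So
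$$\mathcal E_{\rm last}(p^{[\ell]})\le\mathbb E\log\Big(1+\sum_{y'\ne Z_\ell}\frac{T(y',\mathbf W)}{T(Z_\ell,\mathbf W)}\Big)\le\sum_y\pi(y)\sum_{y'\ne y}\sum_{\mathbf w}\sqrt{T(y,\mathbf w)T(y',\mathbf w)}.$$
We used $\log(1+x)\le\sqrt x$ and subadditivity of the square root. Expand each $T$ over ranks and use subadditivity again.

(b) At most $v$ rank sequences lead from $y$ to a given $\mathbf w$, since they end in different values of $Z_0$. Each has $f_{\mathbf k}\le T(y,\mathbf w)$. The same holds for $y'$.

(c) Since $(\mathbf W,Z_0)$ determines $Z_\ell$,
$$\Delta_\ell\ge\mathcal L_\ell-\mathcal L_{\ell+1}=I(Z_0;W_{\ell+1}\mid\mathbf W)\ge I(Z_\ell;W_{\ell+1}\mid\mathbf W).$$
Let $K_y$ be the law of $W_{\ell+1}$ given $Z_\ell=y$, and $\bar K_{\mathbf w}$ its law given $\mathbf W=\mathbf w$. By the Markov property, the last term equals $\sum_{y,\mathbf w}\pi(y)T(y,\mathbf w)\,\mathrm{KL}(K_y\|\bar K_{\mathbf w})$.

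Keep only $y\in\{z,z'\}$. Pinsker's inequality and the triangle inequality give the lower bound
$$\min\{\pi(z),\pi(z')\}\ \mathrm{TV}(K_z,K_{z'})^2\ O_\ell(z,z').$$
Finally $\pi(z)$, $\pi(z')$ and $K_z(w)$ are at least $f_{\min}/v$, while $K_{z'}(w)=0$. ∎

### A.2 Proof of Theorem 1

The law $\pi$ is independent of the tables at levels up to $\ell$. The upper bound thus follows from (a) and (4).

By (b), (c), (4) and (5),
$$\langle\Delta_\ell\rangle\ge c\,q^\ell\sum_{\mathbf k,\mathbf k'}\min(f_{\mathbf k},f_{\mathbf k'})=c\,\Big(\prod_{j\le\ell}\rho_j\Big)\,\mathbb E\,e^{-|S-S'|/2}.$$
Here $S,S'$ are independent copies of $\log f_{\mathbf k}$, where the $k_j$ are independent with probabilities proportional to $(f^{(j)}_k)^{1/2}$.

The variance of $S$ is at most $\ell\log^2f_{\min}$. By Chebyshev's inequality, $O(\sqrt\ell)$ unit intervals carry three quarters of its law. By Cauchy–Schwarz, $S$ and $S'$ fall in the same one with probability $\Omega(\ell^{-1/2})$. ∎

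### A.3 Proof of Theorem 2

(i) The expected number of confusions is at most $v^2(qm^2)^\ell\le v^2N^{-(1-2\mu)\ell}$. At $\ell=\lceil3/(1-2\mu)\rceil$ this is at most $1/v$. Apply (a) and the monotonicity of $\Delta_\ell$.

(ii) *Upper bound.* For $0<\theta\le1$, subadditivity of $x^\theta$, (a) and (4) give
$$\big\langle\mathcal E_{\rm last}(p^{[\ell]})^\theta\big\rangle\le v^2\rho(\theta)^\ell,\qquad\rho(\theta)=q\Big(\sum_kf_k^{\theta/2}\Big)^2.$$
By Markov's inequality, with probability at least $1-L/v$ we have $\mathcal E_{\rm last}(p^{[\ell]})\le v^{3/\theta}\rho(\theta)^{\ell/\theta}$ for every $\ell<L$.

The Zipf normalisation is $m^{\max(-a,0)+o(1)}$. For $a\le1$ take $\theta=1$, which gives $\rho(1)=m^{1-\max(a,0)+o(1)}/N$. For $a>1$ take $\theta=2/(1+a)$. The sum is then harmonic, and $\rho(\theta)=N^{-1+o(1)}$. In both cases $\rho(\theta)^{1/\theta}=e^{-(1+o(1))\Gamma}$.

*Lower bound.* Let $N^{1/2+\delta}\le K\le m$ with $\delta>0$ fixed. Fix $y\ne y'$ in one table, and place the first $K$ rules of $y$. Each has a new prefix with probability at least $1-2K/N$, so w.o.p. they cover at least $K/2$ prefixes.

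Now place the first $K$ rules of $y'$. Each has one of these prefixes with probability at least $(Kv/2-2K)/v^s\ge K/(4N)$. Thus w.o.p. at least $K^2/(8N)$ pairs of ranks in $[K]^2$ share a prefix.

This holds simultaneously for all levels and all $y\ne y'$. Descending one level at a time, we find at least $(K^2/8N)^\ell$ confusions with all ranks at most $K$. By (b),
$$\min_{y\ne y'}O_\ell(y,y')\ge v^{-2}\Big(\frac{K^2f_K}{8N}\Big)^\ell.\tag{6}$$
For $a\le1$ take $K=m$, so that the bracket is $e^{-(1+o(1))\Gamma}$. For $a>1$ take $K=\lceil N^{1/2+\delta}\rceil$. The bracket is then $e^{-\Gamma}N^{-(a-1)\delta+o(1)}$, and $\delta$ is arbitrarily small.

By (5), all the events $\mathcal G_\ell$ hold except with probability $L\cdot O(1/v+m/N)=o(1)$, so (c) applies. In both bounds, the factors $v^{O(1)}$ are absorbed once $\ell$ exceeds a constant. ∎

## Appendix B. Propagation of correlations along a branch

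Vector norms are Euclidean unless indicated, and $e_z$ is the $z$-th basis vector.

**Lemma B.1.** *Divide $n\ge2$ cells into $v$ classes of size at most $2n/v$. Let $\omega\in\mathbb R^n$ have sum zero. Assign its coordinates to the cells by a uniformly random bijection, and let $\xi\in\mathbb R^v$ be the vector of class sums. Then $\mathbb E\xi=0$ and, for every even $M$ and every $x\in\mathbb R^v$,*
$$\mathbb E\big(\|\xi\|^2-\|\omega\|^2\big)^M\le\frac{C_M}v\|\omega\|^{2M},\qquad\mathbb E(\xi\cdot x)^2\le\frac4v\|\omega\|^2\|x\|^2.$$

*Proof.* Write $\|\xi\|^2-\|\omega\|^2=\sum_{i,j}\omega_i\omega_j\chi_{ij}$, where $\chi_{ij}$ indicates that $i\ne j$ and that $i,j$ fall in the same class. The expectation of $\chi_{i_1i_2}\cdots\chi_{i_{2M-1}i_{2M}}$ lies in $[0,2/v]$ and depends only on which indices coincide.

By Möbius inversion on the partitions $\sigma$ of $[2M]$, this expectation equals
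$$\sum_\sigma b_\sigma\mathbf 1\{\text{the indices are constant on each block of }\sigma\},\qquad b_\sigma=O_M(1/v).$$
The moment is therefore $\sum_\sigma b_\sigma\prod_{B\in\sigma}\sum_i\omega_i^{|B|}$. A singleton block contributes zero. Any other block contributes at most $\|\omega\|^{|B|}$ in absolute value. This proves the first bound.

Every cell receives a value of mean zero, so $\mathbb E\xi=0$. Let $\tilde x\in\mathbb R^n$ give each cell the value of $x$ on its class. The variance of a linear permutation statistic gives $\mathbb E(\xi\cdot x)^2\le\|\omega\|^2\|\tilde x\|^2/(n-1)$, and $\|\tilde x\|^2\le2n\|x\|^2/v$. ∎

The transition matrix from a node to its $i$-th child is $A(y,z)=\sum_kf_k\mathbf 1\{R(y,k)_i=z\}$. If a row vector $x\ne0$ has sum zero, so does $xA$. Put
$$Q=\frac{\|xA\|^2}{\kappa\|x\|^2}.$$
Apply Lemma B.1 to the weights $x_yf_k$, padded with zeros, with cells classified by their $i$-th entry. This gives
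$$\mathbb E(Q-1)^M\le C_M/v.\tag{7}$$
To treat all branches at once we also need a much stronger bound on the lower tail.

**Lemma B.2.** *For every fixed $\delta>0$, $Q\ge v^{-\delta}$ w.o.p., with constants independent of $x$.*

*Proof.* Let $r=\lfloor v^c\rfloor$ with $c>0$ small. Split the ranks into groups $g=1,\dots,r$ by their residue modulo $r$, and put $\kappa_g=\sum_{k\equiv g}f_k^2$. Monotonicity gives $\sum_{k\ge g}f_k^2\le r\kappa_g$. Also $\sum_{k<g}f_k^2\le rf_1^2\le r^{3+2a}\kappa_g$. Hence $\kappa_g\ge\kappa/(2r^{3+2a})$.

Generate the table as follows. Give each rule two cells by a uniformly random injection, one group at a time. Then toss one fair coin per group to decide whether its rules use their first or their second cells. The resulting table is uniform. Let $D_g$ be the change in $xA$ caused by switching coin $g$.

Given the earlier groups, at least $v^s/2$ cells are free and each class has at most $N$ of them. So Lemma B.1 applies to $D_g$, with weights $\pm x_yf_k$ and $\|\omega\|^2=2\kappa_g\|x\|^2$. In particular, the projection of $D_g$ on the span of $D_1,\dots,D_{g-1}$ has mean square at most $4r\|\omega\|^2/v$.

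Call $g$ *good* if the squared distance of $D_g$ from that span is at least $\kappa_g\|x\|^2$. By the two bounds of Lemma B.1, this has conditional probability $1-O(r/v)$. So w.o.p. at least $r/2$ groups are good.

Fix the coins of the other groups. Two different outcomes of the good coins give values of $xA$ at squared distance at least $\min_g\kappa_g\|x\|^2$, as one sees from the last coin at which they differ. Among at least $2^{r/2}$ equally likely outcomes, at most one therefore has $Q<1/(8r^{3+2a})$. Choose $c$ so that $8r^{3+2a}\le v^\delta$. ∎

**Lemma B.3.** *Let $A_{u\to t}$ be the transition matrix from a node $u$ to a descendant $t$ that is $j$ levels below it. Let $x$ have sum zero and be independent of the tables used on this path. For fixed $\delta,D>0$ and large $v$, except with probability $e^{-DL}$,*
$$e^{-\delta L}\kappa^j\|x\|^2\le\|xA_{u\to t}\|^2\le e^{\delta L}\kappa^j\|x\|^2.$$

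*Proof.* The tables on the path are independent. The ratio of $\|xA_{u\to t}\|^2$ to $\kappa^j\|x\|^2$ is a product of $j\le L$ successive factors $Q$, where we set $Q=1$ once the vector vanishes.

Fix an even $M$. Conditionally on the preceding steps, (7) gives $\mathbb EQ^M\le2$ and
$$\mathbb E\big[Q^{-M};\,Q\ge v^{-1/(2M)}\big]\le(1-v^{-1/8})^{-M}+v^{1/2}\,\mathbb P(|Q-1|>v^{-1/8})\le2.$$
By Lemma B.2, w.o.p. no factor is below $v^{-1/(2M)}$. Markov's inequality bounds the failure probability by $2^{L+1}e^{-M\delta L}+e^{-v^c}$. Take $M$ large. ∎

Thus w.h.p., simultaneously for any prescribed family of $e^{O(L)}$ such vectors and paths,
$$\|xA_{u\to t}\|=\kappa^{j/2}e^{o(L)}\|x\|.\tag{8}$$
Taking $x=e_y-e_{y'}$, we get for all paths and all $y,y'$
$$\mathrm{TV}\big(A_{u\to t}(y,\cdot),A_{u\to t}(y',\cdot)\big)\le\kappa^{j/2}e^{o(L)}.\tag{9}$$

## Appendix C. Distinct symbols have distinct correlations

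From now on $\mu>1/2$. Let $\pi_u$ be the law of $Y_u$. For siblings $u\ne u'$ define the zero-sum vector
$$J_y=\mathrm{Cov}\big(\mathbf 1\{Y_u=y\},e_{Y_{u'}}\big)=\sum_z\mathbb P(Y_u=y,Y_{u'}=z)\,(e_z-\pi_{u'}).$$
Let $\mathcal B$ consist of $0$ and the at most $m^4$ ratios $f_if_j/(f_kf_l)$.

**Lemma C.1.** *There is a constant $C$ such that w.o.p. $\|J_y-bJ_{y'}\|\ge v^{-C}$ for all siblings $u\neq u'$, all $y\ne y'$ and all $b\in\mathcal B$.*

*Proof.* **Marginals.** We first show that w.o.p. every symbol has probability at least $f_m^2/v$ at every node. This is clear at the root. At a child of the root, a given symbol is missed by all $vm$ rules with probability at most $e^{-m}$.

For a deeper node, fix a symbol of its grandparent. The first $\lfloor\sqrt v\rfloor$ rules of that symbol w.o.p. produce at least $\sqrt v/4$ distinct symbols at the parent. The rules of those symbols all miss a given symbol at the node with probability at most $\exp(-m/(4\sqrt v))$, and $m/\sqrt v\ge v^{c}$. So w.o.p. every two-step transition probability is at least $f_m^2$.

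**Switches.** Fix $u,u',y,y',b$ and a third symbol $y''$. Condition on the tables above the parent, assuming the bound on its marginal. In the parent's table, pair each cell having $y$ in position $u$ with the cell obtained by replacing that entry by $y''$. Call $z$ *active* if some pair with $z$ in position $u'$ has exactly one used cell.

These $2N$ cells w.o.p. contain at most $8m$ used ones. Reveal the pairs one at a time, grouped by $z$. While at most $8m$ used cells have been found, the next pair has exactly one with probability at least $m/(4N)$. Each $z$ has $N/v$ pairs, so it is active with conditional probability at least $\min(1,m/v)/8$. Hence w.o.p. at least $\sqrt v/16$ symbols are active.

Now condition on the table up to exchanges within pairs. This fixes the active symbols, $\pi_{u'}$ and $J_{y'}$. The states of the pairs with one used cell are independent fair coins.

Choose a set $S$ of $\lfloor\sqrt v/32\rfloor$ active symbols with $\pi_{u'}(S)\le1/2$. Keep one coin for each $z\in S$ and fix the states of all other pairs. Switching the coin of $z$ changes $J_y$ by a multiple of $e_z-\pi_{u'}$, with coefficient at least $f_m^3/v$ in absolute value. For any real numbers $\lambda_z$,
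$$\Big\|\sum_{z\in S}\lambda_z(e_z-\pi_{u'})\Big\|_1\ge\sum_{z\in S}|\lambda_z|+\Big|\sum_{z\in S}\lambda_z\Big|\big(1-2\pi_{u'}(S)\big)\ge\sum_{z\in S}|\lambda_z|.$$
So at most one of the $2^{|S|}$ outcomes has $\|J_y-bJ_{y'}\|_1<f_m^3/(2v)$. A union bound completes the proof. ∎

## Appendix D. Learning curves of correlation learners

Since $\kappa\le f_1$ is bounded away from one, $\log P=\Omega(L)$. Thus $v^{O(1)}$ and $e^{o(L)}$ are $P^{o(1)}$.

### D.1 Proof of Theorem 3(i)

The learner moves up the tree. Suppose it can compute the symbols of the children of $u$ from the tokens, up to renaming. It takes a fixed sibling $u'$ and a fixed leaf $t$ below $u'$. For every cell $\mathbf c$, it queries the vector
$$V(\mathbf c)=\mathrm{Cov}\big(\mathbf 1\{\text{the children of }u\text{ carry }\mathbf c\},e_{X_t}\big)$$
and receives $\hat V(\mathbf c)$, with error at most $\sqrt v\,\tau=P^{-1/2+o(1)}$.

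By conditional independence, $V(\mathbf c)=f_kJ_yA_{u'\to t}$ if $\mathbf c=R_u(y,k)$, and $V(\mathbf c)=0$ if $\mathbf c$ is unused. The vectors $J_y$ depend only on tables above the level of $u$. So Lemma C.1 and (8) give w.h.p., at all nodes of level at most $\ell_-$,
$$\|(J_y-bJ_{y'})A_{u'\to t}\|\ge P^{-1/2+\epsilon/2-o(1)}\qquad(y\ne y',\ b\in\mathcal B).\tag{10}$$

With threshold $\eta=P^{-1/2+\epsilon/4}$, the learner takes three steps.

1. It declares $\mathbf c$ used if $\|\hat V(\mathbf c)\|>\eta$. This is correct by (10) with $b=0$.
2. It gives two used cells the same parent if $\|\hat V(\mathbf c)/f_k-\hat V(\mathbf c')/f_{k'}\|\le\eta$ for some $k,k'$. Cells with the same parent pass with their true ranks. Cells with different parents fail for all $k,k'$, by (10).
3. It ranks the cells of each parent by decreasing $\|\hat V\|$. For $a>-1$ this is correct because $f_k-f_{k+1}\ge v^{-O(1)}$. For $a=-1$ the ranks do not matter.

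This recovers the rules at $u$ and their probabilities, up to renaming. The law $p^{[\ell]}$ does not depend on the names.

For the empirical version, consider the $e^{O(L)}$ covariances above, defined with the true hidden symbols. By Hoeffding's inequality, their empirical values are all within $\tau$ of the truth, except with probability $e^{O(L)-\Omega(\log^2P)}=o(1)$. By induction on the level, these are exactly the values the learner computes. ∎

### D.2 Proof of Theorem 3(ii)

Assume (9) and put $\ell=\ell_+$. Fix a query, and let the lowest common ancestor of $u$ and $t$ be at level $j$. Let $i=\min(\ell,j-1)$, let $t'$ be the level-$i$ ancestor of $t$, and define
$$\psi=A_{t'\to t}(Y_{t'},\nu)-A_{t'\to t}(1,\nu).$$
The subtrees of $u$ and $t'$ are disjoint. Under both $p$ and $p^{[\ell]}$, the queried covariance therefore equals $\mathrm{Cov}(\phi,\psi)$. By (9), $|\psi|\le\kappa^{i/2}e^{o(L)}$.

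If $j>\ell$, both covariances are at most $\kappa^{\ell/2}e^{o(L)}$ in absolute value.

If $j\le\ell$, the two laws of $(\phi,\psi)$ differ only through the law of the symbol at the common ancestor. By (9), applied from level $\ell$, their total variation distance is at most $\kappa^{(\ell-j)/2}e^{o(L)}$. The covariances differ by at most a constant times this distance times $\sup|\psi|$, which is $\kappa^{(\ell-1)/2}e^{o(L)}$.

In both cases the discrepancy is at most $P^{-(1+\epsilon)/2+o(1)}<\tau$. ∎

### D.3 Proof of Theorem 4

We have $s^{-\ell_P}=P^{-\alpha_{\rm AR}}$ and $e^{-\Gamma\ell_P}=P^{-\alpha_{\rm last}}$. Below, Theorems 2 and 3 are applied with a smaller $\epsilon$.

**Upper bounds.** Output $p^{[\ell]}$ with $\ell=\ell_-$. Theorem 2 bounds its last-token loss. Moreover, $\mathrm{KL}(p\|p^{[\ell]})$ is the divergence of the $s^{L-\ell}$ level-$\ell$ symbols from the uniform law. Hence $\mathcal E_{\rm AR}\le s^{-\ell}\log v$.

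**Lower bounds.** Let the tables be untied and $\ell=\ell_+$. Answer every query according to $p^{[\ell]}$. These answers are w.h.p. admissible, so it suffices to analyse the resulting output $\hat p$. It is a function of the learner's randomness and the tables at levels up to $\ell$. Condition on these.

*Autoregressive loss.* Let $S$ be the set of sequences that can be parsed up to level $\ell+1$, and put $n=s^{L-\ell-1}$. The $n$ tables at that level are independent, so a fixed sequence lies in $S$ with probability at most $(m/N)^n$. By Markov's inequality, w.h.p. $\hat p(S)\le(m/N)^{n/2}$. Since $p(S)=1$,
$$\mathcal E_{\rm AR}(\hat p)\ge-\frac1d\log\hat p(S)\ge s^{-\ell-1}.$$

*Last-token loss.* Use the notation of Appendix A. Let $(w,y)$ be the cell of the rule $(y_*,1)$ at the level-$(\ell+1)$ ancestor of the last leaf. Condition on all tables, leaving only the entry $y$ undetermined. It is uniform on the set $F$ of symbols for which $(w,y)$ is not taken by another rule. The expected number of other rules with prefix $w$ is at most $vm/N$, so w.h.p. $|F|\ge v/2$.

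Compare two values $y\ne y'$ in $F$, with excess losses $\mathcal E_y$ and $\mathcal E_{y'}$. For a fixed context $x_{<d}$, write its probability in the two grammars as $U+B$ and $U'+B$. Here $U,U'$ come from derivations that use this rule at this node, and $B$ from all the others. Summing out the tokens outside the window gives
$$\sum_{x_{<d}}\min(U,U')=\mathbb P(Z_{\ell+1}=y_*)\,f_1\,O_\ell(y,y')\ge\frac{f_1}vO_\ell(y,y').$$

Suppose $U,U'>0$, so that the context forces $W_{\ell+1}=w$. Consider the set of last tokens that parse to $Z_\ell=y$. Its conditional probability is $r=U/(U+B)$ in the first grammar and zero in the second. Let $\hat r$ be its probability under $\hat p$. The Hellinger lower bound on KL shows that this context contributes to $\mathcal E_y+\mathcal E_{y'}$ at least
$$(U+B)(\sqrt r-\sqrt{\hat r})^2+(U'+B)\hat r\ \ge\ \frac r2\min(U+B,U'+B)\ \ge\ \frac12\min(U,U').$$

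So at most one $y\in F$ has $\mathcal E_y<\frac{f_1}{4v}\min_{z\ne z'}O_\ell(z,z')$. That value occurs with conditional probability at most $2/v$. The bound (6) completes the proof. ∎

## Appendix E. Token–token correlations and proof of Theorem 5

**Upper bound on $c_\ell$.** Two tokens whose lowest common ancestor is at level $\ell$ are independent given their level-$(\ell-1)$ ancestors. Applying (9) to both branches gives $c_\ell\le\kappa^\ell e^{o(L)}$.

**Lower bound on $c_\ell$.** Take the first token of the level-$\ell$ window. For $j<\ell$, let $G_j$ be the covariance matrix between its level-$j$ ancestor and $Z_j$. The rows and columns of $G_j$ sum to zero, and $G_j$ depends only on tables above level $j$.

Lemma C.1 gives $\|G_{\ell-1}\|_F\ge v^{-C}$. Also $G_{j-1}=B^{\mathsf T}G_jA$, where $B$ and $A$ are the level-$j$ transitions to a first and to a last child. We claim that, except with probability $O(v^{-1/4})$,
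$$\|G_{j-1}\|_F^2\ge\big(1-O(v^{-1/4}+m/N)\big)\,\kappa^2\|G_j\|_F^2.\tag{11}$$

By (7), $\mathbb E|Q-1|=O(v^{-1/2})$. Sum this over the columns of $G_j$ and use Markov's inequality. This gives $\|B^{\mathsf T}G_j\|_F^2\ge(1-v^{-1/4})\kappa\|G_j\|_F^2$ with the required probability. In the untied model $A$ is independent of $B$, and the same argument on rows proves (11).

In the tied model, condition on the first entry of the cell of every rule, which determines $B$. W.o.p. each value $b$ of this entry is taken by at most $4m$ rules. These rules are placed uniformly among the $N$ cells that begin with $b$, independently for different $b$.

Let $x$ be a row of $B^{\mathsf T}G_j$. Let $\omega_b\in\mathbb R^N$ list the weights $x_yf_k$ of those rules, padded with zeros, and let $\tilde\omega_b$ be its centred version. By Cauchy–Schwarz,
$$(1-4m/N)\,\kappa\|x\|^2\le\sum_b\|\tilde\omega_b\|^2\le\kappa\|x\|^2.$$

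Classify cells by their last entry, and let $\xi_b$ be the class sums of $\tilde\omega_b$. Since $x$ has sum zero, the subtracted means cancel and $xA=\sum_b\xi_b$. The $\xi_b$ are independent and centred. Lemma B.1 gives
$$\mathbb E\big|\|\xi_b\|^2-\|\tilde\omega_b\|^2\big|\le\frac{C}{\sqrt v}\|\tilde\omega_b\|^2,\qquad\mathbb E\Big(\sum_{b\ne b'}\xi_b\cdot\xi_{b'}\Big)^2=2\sum_{b\ne b'}\mathbb E(\xi_b\cdot\xi_{b'})^2\le\frac Cv\kappa^2\|x\|^4.$$
Therefore $\|xA\|^2$ differs from $\sum_b\|\tilde\omega_b\|^2$ by $O(v^{-1/2})\kappa\|x\|^2$ in mean. Summing over rows and using Markov's inequality proves (11).

Since $L=v^{o(1)}$, w.h.p. (11) holds for all $1\le j<\ell\le L$, and the accumulated error factor is $1-o(1)$. Hence $c_\ell\ge\|G_0\|_F/\sqrt v\ge\kappa^\ell v^{-O(1)}$.

**The learning curve.** The two bounds give $\ell^*(P)=(1/2+o(1))\ell_P$. Every horizon-limited predictor has excess loss at least $\Delta_{\ell^*(P)}$, which is $P^{-(1+o(1))\alpha_{\rm hor}}$ by Theorem 2.

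Conversely, run the learner of Theorem 3 on the $P$ samples with $\ell=\lfloor(1-\epsilon/2)\ell_P/2\rfloor$. W.h.p. $\ell\le\ell^*(P)$, so its output $p^{[\ell]}$ is horizon-limited. By Theorem 2, its excess loss is at most $P^{-(1-\epsilon)\alpha_{\rm hor}}$. ∎
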